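# Fisher information and the optimal average-case rates on rotation-invariant quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

For random quadratics whose eigenvalue density behaves like $\lambda^\xi$ near $0$, [Cun21] shows that the best polynomial method has function-value rate $t^{-2(\xi+2)}$. We determine how far arbitrary gradient-query algorithms can improve on this. The Hessian is bounded and rotation invariant, and the dimension tends to infinity before $t$. The minimizer has i.i.d. coordinates with a known density of finite entropy and bounded posterior variance.

We give the exact optimal error after $t$ rounds of finitely many queries. Under the spectral assumption of [Cun21], the largest asymptotic gain is the variance of a coordinate times its Fisher information. The polynomial rate is therefore optimal if and only if the Fisher information is finite. For a minimizer uniform in a cube the optimal rate is $t^{-(4\xi+6)}$, and one gradient per round attains it.

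## 1 Introduction

Average-case analysis measures an optimization method on a distribution of problems. For quadratics, [PS20] reduced the design of an optimal method to an extremal problem for polynomials. [Cun21; Cun+22] found its asymptotics without strong convexity. If the spectral density is of order $\lambda^\xi$ near $0$, the best function-value rate is $t^{-2(\xi+2)}$, and the Generalized Chebyshev Method attains it. Related rates under power-law spectra appear in [VY24].

This optimality holds among methods that stay in the span of their gradients and use fixed coefficients. Their expected error depends on the minimizer only through its first two moments. We ask whether the gradient oracle itself imposes the same rate.

The answer depends on the Fisher information $J$ of a coordinate of the minimizer. Under the assumptions of Section 2, we compute the optimal error over all algorithms after any fixed number of rounds (Theorem 1). For spectra with power-law edges, only the constant can be improved when $J<\infty$, and we identify the best constant (Theorem 2). When $J=\infty$ the rate itself improves. If the coordinate density behaves like $(\text{distance to the edge})^{\gamma-1}$ with $0<\gamma<2$, the optimal rate is $t^{-2-4(\xi+1)/\gamma}$ (Theorem 3). For the square Marchenko–Pastur law and a uniform minimizer, this turns $t^{-3}$ into $t^{-4}$.

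The closest lower bounds are those of [CMW20; MW22]. They prove that Bayes approximate message passing (AMP) is optimal among iterations built from Lipschitz maps, for data matrices with independent entries. For the Marchenko–Pastur law our recursion reduces to theirs. [DLM24] treats spiked matrices with rotation-invariant noise. One iteration there may apply any continuous function of the matrix, so it does not count gradient queries. [Che+23] reduces adaptive matrix-vector algorithms to block Krylov methods on rotation-invariant inputs. Our Lemma 7 is in that spirit, but the law of our minimizer is not rotation invariant.

Our methods borrow the divergence-free estimator of orthogonal and vector AMP [MP17; RSF19], and we analyse them by the usual conditioning argument [BM11; RSF19; Fan22]. Memory AMP [LHK22] also combines such estimators with polynomial filters. To our knowledge, the exact formula for a general spectrum, its lower bound for unrestricted algorithms, and the resulting rates for general $\xi$ are new.

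**Organization.** Section 2 gives the model, Section 3 the methods and Section 4 the optimal rates. The proofs of Sections 3 and 4 are in the appendices.

## 2 Average-Case Analysis

We consider, as $d\to\infty$, the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\tfrac12(x-x^\star)^\top H(x-x^\star).\tag{OPT}$$

**Assumption 1.** *$H$ is positive definite and independent of $x^\star$, and $\|H\|$ is bounded by a constant. For every orthogonal $O$, the matrix $OHO^\top$ has the same law as $H$. The empirical spectral distribution converges weakly, in probability, to a deterministic measure $\nu$ with infinite support.*

**Assumption 2.** *The coordinates of $x^\star$ are independent copies of a variable $X$ with density $\rho$, and $\int\rho|\log\rho|<\infty$. There is a constant $V$ such that, for all $s\ge0$ and $y\in\mathbb R$, the density*
$$\rho_{s,y}(x)\propto\rho(x)e^{yx-sx^2/2}$$
*is well defined and has variance at most $V$.*

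Assumption 2 covers Gaussians and all compactly supported densities of finite entropy. We write $R^2=\operatorname{Var}X$. The Fisher information is $J=\int\rho'^2/\rho$ if $\rho$ is absolutely continuous on $\mathbb R$, and $J=\infty$ otherwise.

**Definition 1.** *An algorithm with batch size $B$ queries $B$ points in each round $0,\dots,t-1$ and receives the exact values and gradients of $f$ there. It then outputs $x_t$. The queries and the output are arbitrary measurable functions of the earlier answers and of an independent seed. These functions may depend on $d$ and on the law of the problem.*

As in [Cun21], metric $l\in\{0,1,2\}$ is $\|x-x^\star\|_l^2$, where $\|v\|_l^2=v^\top H^lv$. These are the squared distance, twice the function value and the squared gradient norm. With $t$ and $B$ independent of $d$, define

$$\mathcal E^B_{t,l}=\inf_{\text{algorithms}}\ \liminf_{d\to\infty}\frac1d\,\mathbb E\|x_t-x^\star\|_l^2,\qquad \mathcal E_{t,l}=\inf_{B\ge1}\mathcal E^B_{t,l}.$$

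**Polynomial methods.** Let $p_{m,l}$ be the orthonormal polynomials of $\lambda^l\,d\nu$. Their zeros are positive. Put

$$\omega_{m,l}=p_{m,l}(0)^2,\qquad N_l(t)=\sum_{m=0}^t\omega_{m,l}=\Big(\min_{P(0)=1,\ \deg P\le t}\int P^2\lambda^l\,d\nu\Big)^{-1}.\tag{1}$$

The best polynomial method started at $\mathbb Ex^\star$ has limiting error $R^2/N_l(t)$ [Cun21, Theorem 3.1 and Remark 9].

**A scalar estimation problem.** Let $Y=sX+\sqrt s\,Z$, with $Z$ an independent standard normal. Given $Y=y$, the variable $X$ has density $\rho_{s,y}$. Its mean $\eta_s(y)$ satisfies $\eta_s'(y)=\operatorname{Var}\rho_{s,y}\le V$. Set

$$\operatorname{mmse}(s)=\mathbb E(X-\eta_s(Y))^2,\qquad T(s)=\frac1{\operatorname{mmse}(s)}-s.$$

We use three standard facts.

- The function $\operatorname{mmse}$ is continuous on $[0,\infty)$, with derivative $-\mathbb E[\operatorname{Var}(X\mid Y)^2]$ [Guo+11].
- The Fisher information $J_s$ of $X+Z/\sqrt s$ equals $s-s^2\operatorname{mmse}(s)$ [Bro71].
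- Fisher information is convex and weakly lower semicontinuous [Hub81]. Hence $J_s\to J$ as $s\to\infty$.

By the first fact and Jensen's inequality, $T$ is continuous and nondecreasing. Moreover,

$$T(0)=R^{-2},\qquad T(s)=\frac{J_s}{1-J_s/s},\qquad \lim_{s\to\infty}T(s)=J.\tag{2}$$

## 3 Optimization methods

For a starting point $w$, let

$$x_m^l(w)=x^\star+\frac{p_{m,l}(H)}{p_{m,l}(0)}(w-x^\star).$$

By the three-term recurrence, this is the $m$-th iterate of a momentum method. For a Beta spectrum it is a Generalized Chebyshev Method. One run serves all $l$, because $x^l_m(w)$ is an affine combination of $x_0^0(w),\dots,x_m^0(w)$.

We restart such runs at points produced by the map of [MP17; RSF19], applied coordinatewise:

$$\Phi_s(y)=\frac1{T(s)}\Big(\frac{\eta_s(y)}{\operatorname{mmse}(s)}-y\Big).$$

A momentum run leaves its error concentrated on the small eigenvalues. The restart spreads the error evenly over the spectrum again, with variance $1/T(s)$ in place of $R^2$.

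### 3.1 Parallel restarts

Define

$$s_0=0,\qquad T_k=T(s_k),\qquad s_k=\sum_{m=1}^k\omega_{m,0}\,T_{k-m}.\tag{3}$$

In round $k$, start a new run from $w_k$ and advance every run by one step. Here $w_0=\mathbb Ex^\star$ and

$$w_k=\Phi_{s_k}\Big(\sum_{m=1}^k\omega_{m,0}T_{k-m}\,x_m^0(w_{k-m})\Big).$$

After $t$ rounds, output the average of the points $x_m^l(w_{t-m})$, $0\le m\le t$, with weights proportional to $\omega_{m,l}T_{t-m}$. The batch size is at most $t$.

### 3.2 Sequential restarts

This method uses one gradient per round. Choose epoch lengths with $n_1+\dots+n_I+n=t$. Start from $w^{(0)}=\mathbb Ex^\star$ and $T^{(0)}=R^{-2}$. For $i=1,\dots,I$, set

$$s^{(i)}=(N_0(n_i)-1)\,T^{(i-1)},\qquad T^{(i)}=T(s^{(i)}),\tag{4}$$

$$w^{(i)}=\Phi_{s^{(i)}}\Big(T^{(i-1)}\sum_{m=1}^{n_i}\omega_{m,0}\,x_m^0(w^{(i-1)})\Big).$$

Output $N_l(n)^{-1}\sum_{m=0}^n\omega_{m,l}\,x_m^l(w^{(I)})$.

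**Proposition 3.1.** *Under Assumptions 1 and 2, the limit of $d^{-1}\mathbb E\|x_t-x^\star\|_l^2$ is $(\sum_{m=0}^t\omega_{m,l}T_{t-m})^{-1}$ for parallel restarts, and $(T^{(I)}N_l(n))^{-1}$ for sequential restarts.*

## 4 Optimal Average Case Rates

No algorithm improves on parallel restarts, at any time or in any of the three metrics.

**Theorem 1.** *Under Assumptions 1 and 2, for every $t\ge0$ and $l\in\{0,1,2\}$,*

$$\mathcal E_{t,l}=\Big(\sum_{m=0}^t p_{m,l}(0)^2\,T_{t-m}\Big)^{-1},\tag{5}$$

*with $T_k$ given by (3).*

For Gaussian $X$ we have $T\equiv R^{-2}$, and (5) is the polynomial optimum $R^2/N_l(t)$. For other $X$, the sum in (1) becomes a convolution with a nondecreasing sequence.

**Example 1.** For the Marchenko–Pastur law on $[0,4]$, we have $\omega_{m,0}=1$ and $\omega_{m,1}=(m+1)^2$. Then (3) reads $s_{k+1}=1/\operatorname{mmse}(s_k)$. This is the state evolution of Bayes AMP for a square noiseless Gaussian system.

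**Remark 1.** The lower bound needs some regularity of the law of $X$. Suppose $x^\star\in\{\pm1\}^d$, and query $0$ and a Gaussian vector $v$. The answers reveal $Hv$ and $\langle Hv,x^\star\rangle=\langle v,Hx^\star\rangle$. Almost surely these determine $x^\star$. The main step of our proof, Lemma 9, rules out such uses of exact arithmetic under Assumption 2.

For the rates we use the spectral class of [Cun21].

**Assumption 3.** *$\nu$ has a density on $(0,L)$ that is bounded above and below by positive multiples of $\lambda^\xi(L-\lambda)^\tau$, where $\xi,\tau>-1$.*

Comparing (1) with the Jacobi weight gives, by [Sze75, (4.1.1) and (4.3.3)],

$$N_l(t)=\Theta\big(t^{2(\xi+l+1)}\big).\tag{6}$$

**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal E_{t,l}\ge 1/(J\,N_l(t))$ for every $t$. If Assumption 3 also holds, then*

$$\lim_{t\to\infty}N_l(t)\,\mathcal E_{t,l}=\lim_{t\to\infty}N_l(t)\,\mathcal E^1_{t,l}=\frac1J,$$

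*where $1/\infty=0$.*

Thus the best polynomial method can be improved by exactly the factor $R^2J$. When this factor is infinite, the edges of $\rho$ can enter the exponent.

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that $\rho$ is supported on $[a,b]$ and is $C^1$ on $(a,b)$. With $\Delta(x)=\min(x-a,b-x)$, suppose that $\rho=\Theta(\Delta^{\gamma-1})$ and $\rho'=O(\Delta^{\gamma-2})$ on $(a,b)$, for some $\gamma>0$. Then $\mathcal E_{t,l}$ and $\mathcal E^1_{t,l}$ are both of order*

$$\begin{cases}t^{-2l-4(\xi+1)/\gamma}&\text{if }\gamma<2,\\ t^{-2(\xi+l+1)}/\log t&\text{if }\gamma=2,\\ t^{-2(\xi+l+1)}&\text{if }\gamma>2.\end{cases}$$

**Remark 2.** For $l=0$ and $n=N_0(t)$, these rates are $n^{-2/\gamma}$, $1/(n\log n)$ and $1/n$. They match the classical squared-error rates for estimating a shift of $\rho$ from $n$ samples [IH81].

## 5 Conclusion

In this model the rates of [Cun21] are optimal among all gradient algorithms exactly when $J<\infty$. Otherwise the spectrum alone does not determine the optimal rate.

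| Law of a coordinate | Best polynomial method | Best algorithm | Best algorithm, $\xi=-\frac12$ |
|---|---|---|---|
| $J<\infty$ | $t^{-(2\xi+4)}$ | $t^{-(2\xi+4)}$ | $t^{-3}$ |
| Beta$(2,2)$ | $t^{-(2\xi+4)}$ | $t^{-(2\xi+4)}/\log t$ | $t^{-3}/\log t$ |
| Uniform | $t^{-(2\xi+4)}$ | $t^{-(4\xi+6)}$ | $t^{-4}$ |
| Arcsine | $t^{-(2\xi+4)}$ | $t^{-(8\xi+10)}$ | $t^{-6}$ |

Table 1: Function-value rates under Assumptions 1–3.

Our methods use knowledge of $\nu$ and $\rho$, and all statements take $d\to\infty$ first. For one gradient per round and $\gamma\le2$, we determine the optimal rate but not its constant.

## A Proofs of Section 3

Write $u\approx v$ for $\|u-v\|=o_P(\sqrt d)$. Let $\mathrm O_W$ be the group of orthogonal matrices that fix a subspace $W$ pointwise. It acts on $H$ by conjugation. We first record three standard facts.

**Lemma 4.**

*(a) Let a compact group of orthogonal matrices preserve the law of a random element $\zeta$. Conditioning on an invariant statistic preserves this invariance. Conditioning on a vector $v(\zeta)$ with $v(O\zeta)=Ov(\zeta)$ preserves invariance under the stabilizer of that vector.*

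*In (b) and (c), $W$ is an $\mathcal F$-measurable subspace of bounded dimension.*

*(b) Suppose the law of $H$ given $\mathcal F$ is $\mathrm O_W$-invariant. Let $b\perp W$ and $b'\in W$ be $\mathcal F$-measurable vectors of norm $\sqrt d$. For each polynomial $Q$, in probability,*
$$d^{-1}\langle b,Q(H)b\rangle\to\int Q\,d\nu,\qquad d^{-1}\langle b,Q(H)b'\rangle\to0.$$

*(c) Suppose that a fixed number of vectors in $W^\perp$ have an $\mathrm O_W$-invariant joint law given $\mathcal F$, and Gram matrix $d(I+o_P(1))$. On an enlarged probability space, they are $\approx$ independent standard Gaussian vectors, independent of $\mathcal F$.*

*Proof.* (a) Replace $\zeta$ by $O\zeta$, with $O$ an independent Haar element. Given $\zeta$ and an invariant statistic, $O$ is still Haar. Given $\zeta$ and $Ov(\zeta)$, it is uniform on a coset of the stabilizer of $Ov(\zeta)$.

(b) By invariance, we may replace $b$ by a uniform vector of norm $\sqrt d$ in $W^\perp$, conditionally independent of $H$. Given $H$ and $\mathcal F$, the two quantities have means $d^{-1}\operatorname{tr}Q(H)+O(1/d)$ and $0$, and variances $O(1/d)$.

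(c) The vectors form a uniform orthonormal frame of $W^\perp$ times the square root of their Gram matrix. Replace that matrix by an independent Wishart matrix, and add independent Gaussian components in $W$. □

The next lemma is a state evolution of the known orthogonal AMP type. We include a proof so that no nondegeneracy condition is needed.

**Lemma 5.** *Let $s_0=0$ and $\varepsilon_0=\mathbb Ex^\star-x^\star$. For finitely many $k\ge1$, let*
$$\varepsilon_k=\Phi_{s_k}\Big(s_kx^\star+\sum_{j<k}Q_{kj}(H)\varepsilon_j\Big)-x^\star.$$
*Suppose that, for each $k$, the polynomials $1,Q_{k0},\dots,Q_{k,k-1}$ are orthogonal in $L^2(\nu)$, and that $s_k=\sum_{j<k}T(s_j)^{-1}\int Q_{kj}^2\,d\nu$. Then there are numbers $\Gamma_{ij}$, with $\Gamma_{jj}=1/T(s_j)$, such that for every polynomial $Q$,*
$$d^{-1}\langle\varepsilon_i,Q(H)\varepsilon_j\rangle\to\Gamma_{ij}\int Q\,d\nu\quad\text{in }L^1.\tag{7}$$

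*Proof.* Let $D$ bound the degrees of the $Q_{kj}$, and write $p_m=p_{m,0}$. We construct vectors $b_1,b_2,\dots$ of norm $\sqrt d$. At each stage, let $W$ be the span of the vectors $p_m(H)b_a$ with $0\le m\le D$. Let $\mathcal F$ be generated by these vectors and $x^\star$. We maintain four properties.

1. The law of $H$ given $\mathcal F$ is $\mathrm O_W$-invariant.
2. For every $Q$, $d^{-1}\langle b_a,Q(H)b_{a'}\rangle\to\delta_{aa'}\int Q\,d\nu$ in probability.
3. The vectors $x^\star$, $b_a$ and $p_m(H)b_a$ ($1\le m\le D$) are $\approx$ the columns of a matrix with i.i.d. rows $(X,B_a,Z_{a,m})$. The $Z_{a,m}$ are independent standard normals, independent of $X$. The $B_a$ are orthonormal functions of $X$ and these normals, and are orthogonal to every $Z_{a,m}$.
4. Each $\varepsilon_j$ treated so far is $\approx$ a deterministic linear combination of the $b_a$.

These hold at the start, when there are no vectors. Properties 2 and 4 give (7) in probability for the errors already treated.

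Consider $\varepsilon_k$, and write $s=s_k$ and $A=1/\operatorname{mmse}(s)$. Since $Q_{kj}\perp1$, the vector $\sum_jQ_{kj}(H)\varepsilon_j$ is $\approx$ a combination of the $p_m(H)b_a$ with $m\ge1$. Its row variable $G$ is therefore Gaussian and independent of $X$. By (7), $G$ has variance $s$. As $\Phi_s$ is Lipschitz, $\varepsilon_k$ is $\approx$ an $\mathcal F$-measurable vector $\varepsilon$ with row variable

$$U=\Phi_s(sX+G)-X=\frac{A(\eta_s(sX+G)-X)-G}{T(s)}.$$

This includes $k=0$, with $G=0$. Gaussian integration by parts gives $\mathbb E[(\eta_s-X)G]=s\,\mathbb E\eta_s'=s/A$. Hence

$$\mathbb E[UG]=0,\qquad \mathbb EU^2=\frac{A-2s+s}{T(s)^2}=\frac1{T(s)}.$$

The variable $U$ depends on the normals only through $G$, so it is orthogonal to all of them.

If $U$ lies in the span of the $B_a$, property 4 already holds for $\varepsilon_k$. Otherwise let $b$ be the projection of $\varepsilon$ on $W^\perp$, rescaled to norm $\sqrt d$. The spanning vectors of $W$ have Gram matrix $d(I+o_P(1))$. So the row variable of $b$ is the normalized residual of $U$ against the $B_a$, and adjoining $b$ gives property 4.

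Lemma 4(b) gives property 2. Consequently, the vectors $p_m(H)b$ with $1\le m\le D$ are $\approx$ their projections on $(W+\mathbb Rb)^\perp$, and Lemma 4(c) gives property 3. Lemma 4(a) gives property 1.

Finally, $\|\varepsilon_j\|^2\le C(d+\|x^\star\|^2)$. The quantities in (7) are therefore uniformly integrable. □

*Proof of Proposition 3.1.* For parallel restarts, apply Lemma 5 with $Q_{kj}=T_j\,p_{k-j}(0)\,p_{k-j}$, so that $\varepsilon_k=w_k-x^\star$. With $\Omega=\sum_m\omega_{m,l}T_{t-m}$,

$$x_t-x^\star=\Omega^{-1}\sum_{m=0}^tT_{t-m}\,p_{m,l}(0)\,p_{m,l}(H)\,\varepsilon_{t-m}.$$

By (7), the cross terms vanish in metric $l$ and the diagonal terms sum to $1/\Omega$.

For sequential restarts, take $Q_{i,i-1}=T^{(i-1)}\sum_{m=1}^{n_i}p_m(0)p_m$ and all other $Q_{ij}=0$. The same computation gives $1/(T^{(I)}N_l(n))$. □

## B Proof of Theorem 1

Proposition 3.1 gives the upper bound. For the lower bound, fix an algorithm with batch size $B$.

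### B.1 The transcript

List the queries of round $0$, then their gradients, then the queries of round $1$, and so on. Treat the output as a query of round $t$. This gives vectors $v_1,\dots,v_n$, with $n=2Bt+1$. Put

$$K_j=\operatorname{span}(v_1,\dots,v_j),\qquad W_j=K_j+\mathbb Rx^\star.$$

Let $z_j$ be the projection of $v_j$ on $W_{j-1}^\perp$, rescaled to norm $\sqrt d$, with $z_j=0$ if the projection vanishes. As long as $x^\star\notin K_j$, there is a unique number $c_j$ such that

$$K_j=K_{j-1}+\mathbb Rh_j,\qquad h_j=c_jx^\star+z_j.$$

Here $c_j=0$ when $z_j=0$. The vectors $x^\star,z_1,z_2,\dots$ are orthogonal, so minimizing $\|x^\star-\sum_ia_ih_i\|^2$ gives

$$A_j:=\frac d{\operatorname{dist}(x^\star,K_j)^2}=A_0+\sum_{i\le j}c_i^2,\qquad A_0=\frac d{\|x^\star\|^2}.\tag{8}$$

We split this sum between queries and gradients:

$$\hat T_k=A_0+\sum_{\text{queries of rounds}\,\le k}c_j^2,\qquad \hat s_k=\sum_{\text{gradients of rounds}\,<k}c_j^2.$$

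We will show that $\hat T_k$ and $\hat s_k$ are asymptotically at most the solution of (3).

Let $\mathcal G_j$ be generated by the seed, $v_1,\dots,v_j$, $\|x^\star\|$ and the projection of $x^\star$ on $K_j$. It determines the Gram matrix of $x^\star,v_1,\dots,v_j$. Hence it determines $c_i$ and $h_i$ for $i\le j$, and the function values at the queries already answered. If $v_{j+1}$ is a query, it is $\mathcal G_j$-measurable. Let $\mathcal F_j$ be generated by $\mathcal G_j$ and $x^\star$.

Write $\mathbb P$ for the true law, under which $x^\star$ has density $\varphi=\rho^{\otimes d}$. Write $\mathbb Q$ for the law of the same experiment when $x^\star$ has the density $\varphi_G$ of $N(0,\mathbb E[X^2]I)$. Then $d\mathbb P/d\mathbb Q=(\varphi/\varphi_G)(x^\star)$. Symbols $o_P$ and $O_P$ refer to $\mathbb P$.

**Lemma 6.** *Given $\mathcal F_j$, the law of $H$ is $\mathrm O_{W_j}$-invariant. Under $\mathbb Q$ and given $\mathcal G_j$, the law of $(H,x^\star)$ is $\mathrm O_{K_j}$-invariant.*

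*Proof.* Use induction and Lemma 4(a). A query is already measurable, so it only shrinks the group. A gradient $v_j=H(q-x^\star)$ has $q\in K_{j-1}$, so it is equivariant for both actions at stage $j-1$. The norm of $x^\star$ and its projection on $K_j$ are $\mathrm O_{K_j}$-invariant. □

In particular, under $\mathbb Q$ and given $\mathcal G_j$, the vector $x^\star$ is uniform on a sphere $\Sigma_j$. This sphere has radius $\sqrt{d/A_j}$ and lies in an affine space of dimension $d_j=d-\dim K_j$.

### B.2 What the gradients can add

**Lemma 7.** *With probability tending to one, $x^\star\notin K_n$. For $k\le t$, uniformly over $x$ in the span of the vectors listed up to and including the queries of round $k$,*

$$\frac1d\|x-x^\star\|_l^2\ge\frac{1-o_P(1)}{\sum_{m=0}^k\omega_{m,l}\hat T_{k-m}}.\tag{9}$$

*If $k\ge1$ and $x$ lies in the span of the vectors listed before round $k$, then $\hat T_k$ may be replaced by $\hat T_{k-1}$.*

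*Proof.* Suppose first that $x^\star$ has not yet entered the span. Let $r(j)$ be the round of query $j$. By induction on $k$, the vectors listed up to the queries of round $k$ lie in

$$\operatorname{span}\{H^ix^\star:1\le i\le k\}+\operatorname{span}\{H^ih_j:\ j\text{ a query},\ 0\le i\le k-r(j)\}.$$

Thus
$$x-x^\star=-P(H)x^\star+\sum_jQ_j(H)h_j,$$
where $P(0)=1$, $\deg P\le k$ and $\deg Q_j\le k-r(j)$. The sum runs over queries with $z_j\ne0$.

Apply Lemma 4(b) to $\sqrt{A_0}\,x^\star$ with $W=\{0\}$, and, using Lemma 6, to each of these $z_j$ with $W=W_{j-1}$. The images of these vectors under $p_{m,l}(H)$, $m\le t$, have Gram matrix $d(I+o_P(1))$ in metric $l$. Hence, uniformly in the polynomials,

$$\frac1d\|x-x^\star\|_l^2\ge(1-o_P(1))\int\Big[A_0^{-1}\Big(P-\sum_jc_jQ_j\Big)^2+\sum_jQ_j^2\Big]\lambda^l\,d\nu.$$

Expand $P=\sum_m\alpha_mp_{m,l}$ and $Q_j=\sum_m\beta_{jm}p_{m,l}$. Only queries with $r(j)\le k-m$ contribute in degree $m$. Cauchy–Schwarz gives

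$$A_0^{-1}\Big(\alpha_m-\sum_jc_j\beta_{jm}\Big)^2+\sum_j\beta_{jm}^2\ge\frac{\alpha_m^2}{\hat T_{k-m}}.$$

Since $\sum_m\alpha_mp_{m,l}(0)=1$, a second application gives (9). Omitting the queries of round $k$ gives the last assertion.

It remains to consider the first $j$ with $x^\star\in K_j$. If $v_j$ is a query, this event is $\mathbb Q$-null, because $x^\star$ is uniform on $\Sigma_{j-1}$. It is therefore $\mathbb P$-null. If $v_j$ is a gradient, then $x=x^\star$ has the representation above. This contradicts the inequality just proved whenever the factor $1-o_P(1)$ is positive. □

### B.3 What the queries can add

**Lemma 8.**

*(a) Let $q$ be a mixture of densities $N(\mu,\sigma^2I_d)$ with a common $\sigma$. Let $\Sigma$ be a sphere in an affine space of dimension $d'\ge2$. Then $\int_\Sigma q\le C\sigma^{-(d-d'+1)}$ for surface measure, with $C$ an absolute constant.*

*(b) Let $\tilde\rho=\rho*N(0,\delta^2)$ with $0<\delta\le1$. Each $\tilde\rho_{s,y}$ is a mixture of normals of variance $\delta^2/(1+s\delta^2)$, and has variance at most $V+1$. Moreover, $\log(\rho/\tilde\rho)(X)$ is integrable, and its mean $\kappa_\delta$ tends to $0$ as $\delta\to0$.*

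*Proof.* (a) It suffices to treat one Gaussian. Its factor normal to the affine space is at most $\sigma^{-(d-d')}$. The integral of the other factor over $\Sigma$ is a value of the density of $\sigma\chi$, where $\chi$ is a noncentral chi variable. The law of $\chi$ is a mixture of central chi laws, whose densities are uniformly bounded.

(b) Put $u=1+s\delta^2$. Completing the square shows that $\tilde\rho_{s,y}$ is the law of $(X'+\delta^2y)/u+\delta Z/\sqrt u$, where $X'\sim\rho_{s/u,\,y/u}$. This proves the first sentence.

Partition $\mathbb R$ into intervals of length $\delta$. On each of them, $\tilde\rho$ is at least $(2\pi e)^{-1/2}$ times the average of $\rho$. Therefore, for $M\ge1$,
$$\mathbb P(\tilde\rho(X)<\epsilon)\le \mathbb E[X^2]/M^2+CM\epsilon.$$
Taking $M=\epsilon^{-1/3}$ shows that the positive parts of $-\log\tilde\rho(X)$ are uniformly integrable in $\delta$. Each $\tilde\rho$ is bounded, so $\log\tilde\rho(X)$ is integrable. Also $\tilde\rho\to\rho$ almost everywhere. The reverse Fatou lemma gives $\limsup\kappa_\delta\le0$, and $\kappa_\delta\ge0$ because it is a relative entropy. □

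**Lemma 9.** *Fix $j$ and suppose that $c_1,\dots,c_j$ are $O_P(1)$. Let $S=\sum c_i^2$, summed over the gradient indices $i\le j$. For every $\mathcal G_j$-measurable subspace $K$ of dimension at most $n$,*
$$d^{-1}\operatorname{dist}(x^\star,K)^2\ge\operatorname{mmse}(S)-o_P(1).$$

*Proof.* Fix $\delta$ as in Lemma 8. Call $i$ *active* if $v_i$ is a gradient and $z_i\ne0$. Summing over active $i'\le i$, put

$$S_i=\sum c_{i'}^2,\qquad y_i=\sum c_{i'}h_{i'},\qquad \tilde\varphi_i=\bigotimes_{a=1}^d\tilde\rho_{S_i,\,(y_i)_a}.$$

The density $\tilde\varphi_i$ would be the posterior if the prior were $\tilde\rho^{\otimes d}$ and the active $z_i$ were independent standard Gaussians. Let $\bar x$ be the mean of $\tilde\varphi_j$, which is $\mathcal G_j$-measurable. We show that $\bar x$ has error at least $\operatorname{mmse}(S)$, and that no known direction improves it.

*Step 1: the error of $\bar x$.* By Lemmas 6 and 4(c), the active $z_i$ are $\approx$ independent standard Gaussian vectors $g_i$, independent of $x^\star$. For an inactive gradient index, draw $g_i$ afresh. Then
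$$\bar x\approx\tilde\eta_S\Big(Sx^\star+\sum_ic_ig_i\Big),$$
where $\tilde\eta_s(y)$ is the mean of $\tilde\rho_{s,y}$.

For a deterministic coefficient vector $c$, the normalized squared error of the right side converges to the risk of a scalar estimator. That risk is at least $\operatorname{mmse}(\|c\|^2)$. The summands are continuous in $c$ and have an integrable envelope on compact sets, so the convergence is uniform on compact sets. Since the $c_i$ are $O_P(1)$,

$$d^{-1}\|x^\star-\bar x\|^2\ge\operatorname{mmse}(S)-o_P(1).\tag{10}$$

*Step 2: a product with small expectation.* Fix $\theta>0$ and a $\mathcal G_j$-measurable unit vector $v$. We define $\mathcal G_i$-measurable factors $M_i\ge0$ for $i\le j$, and a final factor $M_*$. All of them are set to zero once $x^\star\in K_i$.

- **Query.** Put $M_i=(A_i/A_{i-1})^{(d_{i-1}-2)/2}$. If $v_i\in K_{i-1}$, this is $1$. Otherwise $A_{i-1}/A_i=\sin^2\alpha$, where $\alpha$ is the angle between the projections of $v_i$ and $x^\star$ on $K_{i-1}^\perp$. Under $\mathbb Q$, its conditional density on $(0,\pi)$ is proportional to $\sin^{d_{i-1}-2}\alpha$. So $\mathbb E_{\mathbb Q}[M_i\mid\mathcal G_{i-1}]\le C\sqrt d$.

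- **Inactive gradient.** Put $M_i=1$.

- **Active gradient.** Condition on $\mathcal G_{i-1}$, on activity and on $c_i$. The last two are invariant statistics. By Lemmas 6 and 4(a), under $\mathbb Q$ the vector $h_i$ is uniform on a known sphere $\Sigma_i'$ in a translate of $K_{i-1}^\perp$. Its squared radius is
$$d+c_i^2d/A_{i-1}=dA_i/A_{i-1}.$$
Let $q_i$ be the density of $c_ix+g$, for independent $x\sim\tilde\varphi_{i-1}$ and $g\sim N(0,I)$. Put $M_i=q_i(h_i)\operatorname{area}(\Sigma_i')$. Its conditional mean is $\int_{\Sigma_i'}q_i\le C$, by Lemma 8(a).

- **Final factor.** Let $\psi(x)\propto\tilde\varphi_j(x)e^{\theta\sqrt d\langle v,x\rangle}$ be a probability density, and let $\sigma^2=\delta^2/(1+S\delta^2)$. Put $M_*=\sigma^{n+1}\psi(x^\star)\operatorname{area}(\Sigma_j)$. Lemma 8 gives $\mathbb E_{\mathbb Q}[M_*\mid\mathcal G_j]\le C$.

Set $\Lambda=(\varphi_G/\varphi)(x^\star)\,M_1\cdots M_jM_*$. Then
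$$\mathbb E_{\mathbb P}\Lambda\le\mathbb E_{\mathbb Q}[M_1\cdots M_jM_*]\le d^{O(1)}.$$
By Markov's inequality, $\log\Lambda\le o_P(d)$.

*Step 3: evaluation under $\mathbb P$.* Each $A_i$ is bounded above and away from zero in probability. By Stirling's formula, each of our spheres, of radius $r$ say, has log-area $\frac d2\log(2\pi e\,r^2/d)+o_P(d)$. Up to $o_P(d)$, we therefore have

$$\begin{aligned}
\log\varphi_G(x^\star)&=\tfrac d2\log A_0-\tfrac d2\log(2\pi e),\\
\log M_i&=\tfrac d2\log(A_i/A_{i-1})+\mathbf 1_{\{i\text{ active}\}}\log\big[(2\pi e)^{d/2}q_i(h_i)\big],\\
\log M_*&=\log\psi(x^\star)-\tfrac d2\log A_j+\tfrac d2\log(2\pi e).
\end{aligned}$$

The terms in the $A_i$ telescope. For active $i$ we have $\|h_i-c_ix^\star\|^2=d$ exactly, so Bayes' formula at the point $x^\star$ reads

$$q_i(h_i)\,\tilde\varphi_i(x^\star)=(2\pi e)^{-d/2}\,\tilde\varphi_{i-1}(x^\star).$$

The terms in the $q_i$ thus telescope too, and

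$$\log\Lambda=\log\frac{\psi}{\tilde\varphi_j}(x^\star)-\log\frac{\varphi}{\tilde\varphi_0}(x^\star)+o_P(d).$$

The second logarithm is $d\kappa_\delta+o_P(d)$ by the law of large numbers. By the variance bound in Lemma 8(b), the first is at least $\theta\sqrt d\,\langle v,x^\star-\bar x\rangle-(V+1)\theta^2d/2$. We optimize over $\theta$ and apply the result to both $v$ and $-v$:

$$d^{-1}\langle v,x^\star-\bar x\rangle^2\le2(V+1)\kappa_\delta+o_P(1).\tag{11}$$

*Step 4: conclusion.* Choose $n+1$ orthonormal $\mathcal G_j$-measurable vectors whose span contains $K$ and $\bar x$. Apply (11) to each of them. By Pythagoras and (10),

$$d^{-1}\operatorname{dist}(x^\star,K)^2\ge\operatorname{mmse}(S)-2(n+1)(V+1)\kappa_\delta-o_P(1).$$

Since $\kappa_\delta\to0$ as $\delta\to0$, the lemma follows. □

### B.4 Induction over the rounds

We show that $\hat T_k\le T_k+o_P(1)$ for $k\le t$. Assume this for all smaller indices.

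For $k\ge1$, apply the last assertion of Lemma 7 with $l=0$ and with $x$ the projection of $x^\star$ on the span listed before round $k$. Using (8) and $\omega_{0,0}=1$,

$$\hat T_{k-1}+\hat s_k\le(1+o_P(1))\Big(\hat T_{k-1}+\sum_{m=1}^k\omega_{m,0}\hat T_{k-m}\Big).$$

Hence $\hat s_k\le s_k+o_P(1)$. This also holds for $k=0$. In particular, all $c_i$ listed before round $k$ are $O_P(1)$.

Apply Lemma 9 with $j=2Bk$, and with $K$ spanned by $K_j$ and the queries of round $k$. By (8),

$$(\hat T_k+\hat s_k)^{-1}\ge\operatorname{mmse}(\hat s_k)-o_P(1).$$

The function $\operatorname{mmse}$ is bounded away from zero on bounded sets, and $T$ is continuous and nondecreasing. Therefore

$$\hat T_k\le T(\hat s_k)+o_P(1)\le T_k+o_P(1).$$

This completes the induction. Now (9), applied to the output, shows that its normalized error is at least the right side of (5) minus $o_P(1)$. The error is nonnegative, so the same lower bound holds for the $\liminf$ of its expectation. □

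## C Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By (2) and monotonicity, $T_k\le J$. So Theorem 1 gives $\mathcal E^1_{t,l}\ge\mathcal E_{t,l}\ge1/(JN_l(t))$.

For the converse, we first show that $N_l(t+1)/N_l(t)\to1$. Rahmanov's theorem [Rah77; MNT85] applies to any measure on $[0,L]$ with almost everywhere positive density. For $x<0$ and $u=1-2x/L$, it gives

$$|p_{m+1,l}(x)/p_{m,l}(x)|\to u+\sqrt{u^2-1}.$$

By interlacing of the zeros, the left side decreases as $x$ increases to $0$. Letting $x\uparrow0$ gives $\limsup_m\omega_{m+1,l}/\omega_{m,l}\le1$. Since $N_l(t)\to\infty$, the claim follows.

Now use sequential restarts with $I=1$ and $n_1$ fixed. By Proposition 3.1,

$$\limsup_{t\to\infty}N_l(t)\,\mathcal E^1_{t,l}\le\frac1{T\big((N_0(n_1)-1)/R^2\big)}.$$

As $n_1\to\infty$, the right side tends to $1/J$ by (2). □

*Proof of Theorem 3.* Translate so that $a=0$, and let $\sigma=s^{-1/2}$ be small. We first estimate $J_s$.

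*Upper bound on $J_s$.* The functional $\mathcal I(g)=\int g'^2/g$ is convex and homogeneous. It is therefore subadditive, and
$$\mathcal I(g*N(0,\sigma^2))\le\min\Big(\mathcal I(g),\ \sigma^{-2}\!\int g\Big).$$
Let $\chi$ rise linearly from $0$ at $\Delta=\sigma$ to $1$ at $\Delta=2\sigma$, and be constant outside this range. Splitting $\rho=\chi^2\rho+(1-\chi^2)\rho$ gives

$$J_s\le C\int_\sigma^1u^{\gamma-3}\,du+C\sigma^{\gamma-2}.$$

For $\gamma>2$ this is bounded, so $J<\infty$ and Theorem 2 applies. Assume from now on that $\gamma\le2$.

*Lower bound on $J_s$.* Let $X_\sigma=X+\sigma Z$ and $g(x)=1/\max(x,\sigma)$. Put
$$F=-\mathbb Eg'(X_\sigma)=\mathbb E[X_\sigma^{-2};X_\sigma>\sigma].$$
Restricting to $X>2\sigma$ and $|Z|\le1$ gives $F\ge c\int_\sigma^1u^{\gamma-3}du$. Also $\mathbb P(X_\sigma\le\sigma)\le C\sigma^\gamma$, so $\mathbb Eg(X_\sigma)^2\le F+C\sigma^{\gamma-2}\le C'F$. Integration by parts and Cauchy–Schwarz give
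$$J_s\ge F^2/\mathbb Eg(X_\sigma)^2\ge F/C'.$$

The two bounds match, and $J_s/s\to0$. By (2) and continuity, on $[0,\infty)$,

$$T(s)=\begin{cases}\Theta\big((1+s)^{1-\gamma/2}\big)&\text{if }\gamma<2,\\ \Theta(\log(2+s))&\text{if }\gamma=2.\end{cases}\tag{12}$$

*Lower bound on the error.* By induction in (3), the sequences $s_k$ and $T_k$ are nondecreasing. Thus $s_t\le N_0(t)\,T(s_t)$. By (12) and (6), this gives $T_t=O(N_0(t)^{2/\gamma-1})$ for $\gamma<2$, and $T_t=O(\log t)$ for $\gamma=2$. Theorem 1 gives $\mathcal E_{t,l}\ge1/(N_l(t)T_t)$, and (6) yields the stated lower bounds.

*Upper bound with one gradient per round.* Use sequential restarts with $n_i=2^i$, and with $I$ maximal subject to $2^{I+1}\le t/2$. The last epoch has length $n\ge t/2$. Put $\alpha=2(\xi+1)$. By (4) and (6), $s^{(i)}\ge c\,2^{\alpha i}T^{(i-1)}$.

For $\gamma=2$, we have $T^{(I-1)}\ge R^{-2}$, so (12) gives $T^{(I)}\ge c\log t$.

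For $\gamma<2$, put $\vartheta=1-\gamma/2$ and $\beta=\alpha(2/\gamma-1)$, so that $\vartheta(\alpha+\beta)=\beta$. By (12), the numbers $u_i=2^{-\beta i}T^{(i)}$ satisfy $u_i\ge c\,u_{i-1}^{\vartheta}$. Since $0<\vartheta<1$, they are bounded away from zero. Hence $T^{(I)}\ge c\,t^\beta$.

By Proposition 3.1 the error is $1/(T^{(I)}N_l(n))$, which matches the lower bound in both cases. □
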